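# The Critical Discount Factor in Stochastic Optimal Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when an optimally managed economy survives. The setting is the one-sector model with bounded utility, possibly nonconvex technology, and i.i.d. multiplicative shocks with a smooth positive density. Let $A$ and $G$ be the arithmetic and geometric means of the gross return on capital at zero. We prove that Clark's deterministic extinction rule holds for every utility function in the model: if the discount factor is below $1/A$, output converges to zero almost surely. When $1<G<\infty$, two thresholds separate almost sure extinction, collapse with infinitely many recoveries, and global stability. For any such technology and shock, the pairs of thresholds generated by utility functions are exactly the ordered pairs in $[1/A,1/G]$, and a Baire-generic utility attains both endpoints. If relative risk aversion converges at zero and is at most one nearby, the thresholds coincide and have a closed form. The same formula holds for all isoelastic utilities under lognormal shocks, subject to the usual finiteness condition. For concave technologies with bounded growth, the extinction rule extends to arbitrary i.i.d. shocks.

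*Journal of Economic Literature Classifications:* C61, C62, O41, Q20

*Key words:* Optimal growth, nonconvexities, extinction, discounting, stability

## 1 Introduction

Optimal management of a capital stock or renewable resource need not preserve it. Without uncertainty, the fate of a small stock is decided by a rule associated with Clark (1973). The stock is run down if its growth rate at zero is below the discount rate, and is preserved if the inequality is reversed. Majumdar and Mitra (1982) and Dechert and Nishimura (1983) developed this theory for nonconvex technologies. Much of the rule's appeal is that it requires no knowledge of the utility function.

Uncertainty introduces a precautionary motive. An agent who fears bad harvests may keep a stock whose mean return does not compensate for impatience, and the strength of this motive depends on the whole shape of utility. Our aim is to find out exactly how much difference preferences can make.

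In the stochastic model of Brock and Mirman (1972), the marginal product at zero is infinite. Nonconvex technologies were treated by Majumdar, Mitra and Nyarko (1989). Sufficient conditions for stability that allow finite productivity appear in Nishimura and Stachurski (2005) and Kamihigashi (2007). Kamihigashi (2006) showed that sufficiently volatile shocks drive every feasible path to zero. Mitra and Roy (2006, 2012) demonstrated the importance of the utility function, and concluded that comparing growth and discount rates no longer settles the matter.

Two papers are closest to ours. Nishimura, Rudnicki and Stachurski (2006), henceforth NRS, proved that under shocks with a positive density, a nonconvex economy either is globally stable or collapses to the origin in probability. As the discount factor varies, the economy is therefore always stable, always collapsing, or switches at a critical value. They left open which case occurs for given primitives, and their test for stability involves the unknown optimal policy. Mitra and Roy (2023) estimated the optimal saving rate near zero and derived a sufficient condition for conservation in terms of risk aversion at zero. They proved a converse for a specific class of utility and production functions.

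We work under the assumptions of NRS, which include bounded utility. Write $\varrho$ for the discount factor, and $A$ and $G$ for the arithmetic and geometric means of the gross return at zero. Our central result is that $\varrho A<1$ implies almost sure extinction, whatever the utility function and however productive the economy is at larger stocks. The proof rests on the observation that a suitably defined consumer surplus is a supermartingale near the origin. In the other direction, $\varrho G>1$ implies global stability. Hence technology and shocks alone determine which of the three NRS cases occurs, provided that $G\ne1$.

These two rules are the only preference-free restrictions on the thresholds. If $1<G<\infty$, the economy passes from extinction to stability through a possibly empty phase in which it collapses in probability but recovers infinitely often. We show that the endpoints of this phase can be any ordered pair in $[1/A,1/G]$, and that for a generic utility they are $1/A$ and $1/G$. When risk aversion converges at zero and is at most one nearby, the endpoints coincide at the value where the condition of Mitra and Roy (2023) binds. That condition is thus necessary as well as sufficient, apart from the case of equality, which we settle under Hölder conditions at zero.

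Two extensions go outside the NRS assumptions. The threshold formula holds for unbounded isoelastic utility with lognormal shocks, subject to a finiteness condition, and shows that the extinction rule can fail when utility is unbounded below. For concave technologies with bounded growth, the extinction rule holds for arbitrary i.i.d. shocks, which need not be multiplicative. Independence of the shocks and the presence of a single sector are used throughout.

Section 2 sets out the model. Section 3 studies optimal policies, and Section 4 states the main results. Proofs are in Section 5 and the appendix.

## 2 Outline of the Model

An agent with income $y_t$ invests $k_t\in[0,y_t]$ and consumes the rest. Income evolves according to
$$y_{t+1}=f(k_t)\varepsilon_t ,$$
and the agent maximizes $\mathbb E\sum_{t\ge0}\varrho^t u(y_t-k_t)$, where $\varrho\in(0,1)$. Initial income is strictly positive and independent of the shocks. Unless stated otherwise, we impose the following assumptions, taken from NRS.

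**Assumption 2.1** *The function $u$ is continuous, bounded, strictly increasing and strictly concave on $\mathbb R_+$, and $C^1$ on $(0,\infty)$. Also $u(0)=0$ and $u'(0+)=\infty$.*

We write $\mathscr U$ for the set of such functions, with the supremum metric.

**Assumption 2.2** *The function $f$ is continuous and strictly increasing on $\mathbb R_+$, and $C^1$ on $(0,\infty)$. Also $f(0)=0$, $f'(\infty)=0$, and $A:=\lim_{k\to0}f'(k)\in(1,\infty]$.*

In particular, $f(k)\le k/2+m$ for some $m>0$.

**Assumption 2.3** *The shocks are i.i.d., with a density $\varphi$ that is positive and $C^1$ on $(0,\infty)$. Moreover $\mathbb E\varepsilon=1$, $\mathbb E|\ln\varepsilon|<\infty$ and $\int z|\varphi'(z)|dz<\infty$.*

The gross return at zero is $R:=A\varepsilon$. Its mean is $A$ and its geometric mean is
$$G:=A\exp(\mathbb E\ln\varepsilon).$$
Thus $G<A$ whenever $A$ is finite.

Some results also cover the following specification, in which utility is unbounded.

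**Definition 2.1** An economy is *isoelastic* if

- $u(c)=c^{1-\gamma}/(1-\gamma)$ for some $\gamma>0$, with $u=\ln$ when $\gamma=1$;
- $\ln\varepsilon\sim N(-\sigma^2/2,\sigma^2)$ with $\sigma>0$;
- $f$ satisfies Assumption 2.2 with $A<\infty$; and
- $\varrho\,\mathbb ER^{1-\gamma}<1$ if $\gamma>1$.

The last condition keeps lifetime utility finite. Throughout, $C$ denotes a finite constant that may change from line to line.

## 3 Optimization

Let $V$ be the value function. An investment policy $\pi$ is optimal if it attains $V$ from every initial income. For such a policy, put
$$S(y):=f(\pi(y)),\qquad s(y):=\pi(y)/y,\qquad p(y):=u'(y-\pi(y)).$$

We use the following results of NRS (Lemmas 3.1 and 3.2, Propositions 3.1 and 3.2). The function $V$ is bounded, continuous and strictly increasing. Optimal policies exist, and are the measurable selections of maximizers in the Bellman equation. Each is nondecreasing and satisfies $0<\pi(y)<y$ for $y>0$. Outside a countable set, $V'=p$ and the maximizer is unique. Finally, the Euler equation
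$$p(y)=\varrho f'(\pi(y))\,\mathbb E[\varepsilon\,p(S(y)\varepsilon)]\tag{1}$$
holds for every $y>0$.

### 3.1 The surplus inequality

Without convexity, the shadow price $p$ need not be monotone. We replace it by its least nonincreasing majorant,
$$q(y):=\sup_{z\ge y}p(z).$$
Since $q\ge p\ge u'$, we have $q(0+)=\infty$.

**Lemma 3.1** *We have $\mathbb E[\varepsilon\,p(x\varepsilon)]\le C/x$ for all $x>0$. If $A<\infty$, then $\int_0^1q<\infty$ and $q(y)\le C(1+1/y)$.*

When $A<\infty$ we may therefore define
$$H(y):=\int_0^y\big(q(z)-q(y)\big)\,dz .$$
This is consumer surplus under the inverse demand curve $q$. It is positive and nondecreasing on $(0,\infty)$, and $H(0+)=0$. For concave $f$ it equals $V(y)-yV'(y)$.

**Proposition 3.1** *Suppose that $\varrho f'\le1$ on some interval $(0,k_0]$. Then there is a $b>0$ such that, for all $y\in(0,b]$,*
$$\mathbb E\,H(S(y)\varepsilon)\le H(y)\qquad\text{and}\qquad \mathbf P_y\Big\{\sup_t y_t>b\Big\}\le\frac{H(y)}{H(b)} .$$

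Here $\mathbf P_y$ is the law of the optimal process started at $y$.

### 3.2 The saving rate near zero

Isoelastic economies share the properties of optimal policies that we need.

**Lemma 3.2** *An isoelastic economy has an optimal policy. Every optimal policy is nondecreasing and interior, and satisfies (1). There is a $\kappa\ge\max\{0,\gamma-1\}$ such that*
$$\varrho\,\mathbb ER^{-\kappa}<1\qquad\text{and}\qquad q(y)\le C(1+y^{-1-\kappa}).\tag{2}$$

For $u\in\mathscr U$ and $A<\infty$, Lemma 3.1 gives (2) with $\kappa=0$.

Write $\gamma_u(c):=-cu''(c)/u'(c)$ for relative risk aversion. Call $u\in\mathscr U$ *regular* if it is $C^2$ with $\gamma_u\le1$ on some interval $(0,c_0)$, and if
$$\gamma_u(\lambda c)-\gamma_u(c)\to0\quad\text{as }c\to0,$$
uniformly for $\lambda$ in compact subsets of $(0,\infty)$. This includes every $u\in\mathscr U$ that is $C^2$ near zero and whose risk aversion has a limit below one. Boundedness rules out limits above one.

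Let $I_u$ be the set of limit points of $\gamma_u$ at zero. In an isoelastic economy, $I_u=\{\gamma\}$. For $g\in I_u$, a *$g$-sequence* is a positive sequence $y_n\to0$ with $\gamma_u(y_n)\to g$. Put
$$s^*(g):=\min\{1,(\varrho\,\mathbb ER^{1-g})^{1/g}\}\quad(g>0),\qquad s^*(0):=1 .$$

**Proposition 3.2** *Let $A<\infty$, and let $u$ be regular or the economy isoelastic. Let $(y_n)$ be a $g$-sequence.*

1. *If $g>0$ or $\varrho A>1$, then $\liminf s(y_n)\ge s^*(g)$.*
2. *If $0\notin I_u$ and $\varrho\,\mathbb ER^{1-\gamma}<1$ for all $\gamma\in I_u$, then $s(y_n)\to s^*(g)$.*

The expression $(\varrho\,\mathbb ER^{1-g})^{1/g}$ is the saving rate of the linear isoelastic model (Levhari and Srinivasan, 1969). For convergent risk aversion, the lower bound in Part 1 is due to Mitra and Roy (2023) in their setting. Ma and Toda (2022) obtain analogous limits for large wealth in a savings problem. The limiting arguments in our proof are in the spirit of those papers. The additional step needed for Part 2 is to keep the consumption share away from zero without convexity.

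## 4 Dynamics

**Definition 4.1** An economy is

- *globally stable* if $(y_t)$ has a stationary distribution on $(0,\infty)$ to which its law converges in total variation;
- *intermittent* if $y_t\to0$ in probability while $\limsup y_t=\infty$ almost surely;
- *extinct* if $y_t\to0$ almost surely.

Each property is required to hold from every initial condition, with the same limit distribution in the first case.

NRS group the last two cases together as global collapse.

**Lemma 4.1** *Exactly one of the three cases holds, and it is the same for all optimal policies. For given $(u,f,\varphi)$ there are numbers $0\le\check\varrho\le\hat\varrho\le1$ such that the economy is extinct for $\varrho<\check\varrho$, intermittent for $\check\varrho<\varrho<\hat\varrho$, and globally stable for $\varrho>\hat\varrho$.*

The number $\hat\varrho$ is the critical discount factor of NRS (Proposition 4.2). Our first theorem places no restriction on risk aversion.

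**Theorem 4.1** *Let Assumptions 2.1–2.3 hold.*

1. *If $\varrho A<1$, or more generally if $\varrho f'\le1$ near zero, then the economy is extinct.*
2. *If $\varrho G>1$, then it is globally stable.*
3. *If $G<1$, then it is extinct.*

Part 1 is the main assertion. Part 2 is a counterpart of the known sufficient conditions cited in the introduction. Its proof follows Nishimura and Stachurski (2005) in building a Lyapunov function from marginal utility. Part 3 is essentially contained in Kamihigashi (2006) and NRS (Proposition 4.3).

The condition $\varrho A<1$ is the one under which a deterministic economy with S-shaped technology can have a poverty trap alongside a prosperous steady state. Under the present shocks, every such economy dies out. It does so even if $G>1$, when a high enough constant saving rate would make it globally stable.

**Corollary 4.1** *Under Assumptions 2.1–2.3, the following hold.*

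1. *The economy is globally stable for all $\varrho\in(0,1)$ if and only if $A=\infty$.*
2. *If $G<1$, it collapses for all $\varrho\in(0,1)$. The same is true if $G=1$ and $f'(k)=A+O(k^\alpha)$ at zero for some $\alpha>0$.*
3. *If $1<G<\infty$, then $0<1/A\le\check\varrho\le\hat\varrho\le1/G<1$.*

To locate the thresholds within this interval, define
$$\varrho^*(\gamma):=\frac1{G^{\gamma}\,\mathbb ER^{1-\gamma}}=\frac{1}{G\;\mathbb E(R/G)^{1-\gamma}} .$$
On $[0,1]$ the map $t\mapsto\mathbb E(R/G)^t$ is continuous and strictly convex. By Jensen's inequality it is minimized at $t=0$. Hence $\varrho^*$ increases continuously and strictly from $\varrho^*(0)=1/A$ to $\varrho^*(1)=1/G$.

**Theorem 4.2** *Let $1<G<\infty$, and let $u$ be regular or the economy isoelastic.*

1. *The economy is extinct if $\varrho<\min_{I_u}\varrho^*$, and globally stable if $\varrho>\max_{I_u}\varrho^*$. In particular, if $\gamma_u(c)\to\gamma$ as $c\to0$, it is extinct below $\varrho^*(\gamma)$ and globally stable above it.*
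2. *Suppose also that, at zero, $u'(c)=Kc^{-\gamma}(1+O(c^\alpha))$ and $f'(k)=A+O(k^\alpha)$ for some $K,\gamma,\alpha>0$. Then the economy is intermittent at $\varrho=\varrho^*(\gamma)$.*

For example, consider an isoelastic economy with $G>1$ and $f'(k)=A+O(k^\alpha)$. It is globally stable if and only if
$$\ln(\varrho A)>\tfrac12\sigma^2\gamma(2-\gamma).$$
It is intermittent at equality and extinct otherwise. The shape of $f$ away from zero plays no role. For $\gamma>2$ the right side is negative, so the lower bound on utility cannot be dropped from Part 1 of Theorem 4.1.

The next theorem is a full converse to Part 3 of Corollary 4.1.

**Theorem 4.3** *Fix any $f$ and $\varphi$ satisfying Assumptions 2.2 and 2.3 with $1<G<\infty$.*

1. *As $u$ ranges over $\mathscr U$, the pair $(\check\varrho,\hat\varrho)$ takes exactly the values $(\varrho_0,\varrho_1)$ with*
$$1/A\le\varrho_0\le\varrho_1\le1/G .$$
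2. *The space $\mathscr U$ is a Baire space, and the utilities with $(\check\varrho,\hat\varrho)=(1/A,1/G)$ form a dense $G_\delta$ subset.*

*Remark.* Genericity here is topological. It reflects the fact that a typical element of $\mathscr U$ has no limiting risk aversion at zero. For regular utilities with such a limit, Theorem 4.2 shows that the intermittent phase is at most a point.

Finally, with concave technology the extinction rule needs no assumption on the form of the shocks.

**Theorem 4.4** *Replace Assumptions 2.1–2.3 by the following.*

- *Income obeys $y_{t+1}=F(k_t,r_t)$, where $(r_t)$ is any i.i.d. sequence. The measurable function $F$ is continuous, nondecreasing and concave in $k$, with $F(0,r)=0$.*
- *Mean output $\bar F(k):=\mathbb EF(k,r)$ satisfies $\bar F(k)<k$ for some $k$.*
- *Utility is continuous, strictly increasing and concave on $\mathbb R_+$, with $u(0)=0$ and $u(c)/c\to\infty$ as $c\to0$.*

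*If $\varrho\bar F(k)<k$ for all $k>0$, then $y_t\to0$ almost surely under every optimal policy.*

When $\bar F$ is strictly concave, the last hypothesis is Clark's condition $\varrho\bar F'(0)\le1$.

## 5 Proofs

### 5.1 The surplus inequality

**Proof of Lemma 3.1.** Put $\chi(z):=z^2\varphi(z)$ and $\bar\chi(z):=\int_0^z|\chi'|$. Since $\chi'(z)/z=2\varphi(z)+z\varphi'(z)$, the number
$$J:=\int_0^\infty\frac{|\chi'(z)|}{z}\,dz$$
is finite. The function $z\varphi(z)$ has an integrable derivative and is therefore bounded. Hence $\chi(0+)=0$ and $\chi\le\bar\chi$. A change of variable gives
$$\mathbb E[\varepsilon\,p(x\varepsilon)]=\int_0^\infty\frac{p(v)}v\,\chi(v/x)\,dv\le\int_0^\infty\frac{p(v)}v\,\bar\chi(v/x)\,dv=:\Lambda(x).$$

The function $\Lambda$ is nonincreasing. By Tonelli's theorem,
$$\int_0^\infty\bar\chi(v/x)\,dx=v\int_0^\infty\bar\chi(z)z^{-2}dz=vJ.$$
Since $p=V'$ almost everywhere and $V$ is monotone, it follows that $\int_0^\infty\Lambda=J\int_0^\infty p\le J\sup V$. Thus $\Lambda(x)\le C/x$.

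If $A<\infty$, then $f'$ is bounded. At any $z$, either $\pi(z)\le z/2$ and $p(z)\le u'(z/2)$, or else (1) gives $p(z)\le C\Lambda(f(z/2))$. Both bounds are nonincreasing in $z$, so
$$q(y)\le u'(y/2)+C\Lambda(f(y/2)).$$
As $f(y/2)\ge y/2$ near zero, $q$ is integrable on $(0,1)$. Since it is also nonincreasing, $q(y)\le C(1+1/y)$. ∎

**Proof of Proposition 3.1.** The hypothesis implies $A<\infty$. Choose $b<k_0$ with $q(b)>q(k_0)$, and fix $y\le b$. Then $q(y)=\sup_{y\le z\le k_0}p(z)$. For each such $z$, equation (1) and the monotonicity of $S$ give
$$p(z)\le\mathbb E[\varepsilon\,p(S(z)\varepsilon)]\le\mathbb E[\varepsilon\,q(S(y)\varepsilon)].$$
Writing $x:=S(y)$ and taking the supremum over $z$, we obtain
$$q(y)\le\mathbb E[\varepsilon\,q(x\varepsilon)].\tag{3}$$

The function $U(z):=\int_0^zq$ is concave, and $q(y)$ is a supergradient of $U$ at $y$. Since $\mathbb E\varepsilon=1$,
$$\mathbb E\,U(x\varepsilon)\le U(y)+q(y)(x-y).\tag{4}$$
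Now $H(z)=U(z)-zq(z)$ with $0\le zq(z)\le U(z)$, so all these expectations are finite. Combining (3) and (4),
$$\mathbb EH(x\varepsilon)=\mathbb E\,U(x\varepsilon)-x\,\mathbb E[\varepsilon q(x\varepsilon)]\le U(y)-yq(y)=H(y).$$

Let $\tau$ be the first time that $y_t>b$. Then $H(y_{t\wedge\tau})$ is a nonnegative supermartingale, and $H(y_\tau)\ge H(b)$ when $\tau<\infty$. Hence $H(b)\,\mathbf P_y\{\tau<\infty\}\le H(y)$. ∎

### 5.2 The saving rate

Let $(y_n)$ be a $g$-sequence and let $\lambda_n\to\lambda\in(0,\infty)$. Then $(\lambda_ny_n)$ is also a $g$-sequence, and integrating $\gamma_u(c)/c$ gives
$$u'(\lambda_ny_n)/u'(y_n)\to\lambda^{-g}.\tag{5}$$
If instead $\lambda_n\to0$, monotonicity of $u'$ shows that the lower limit of this ratio is at least $0^{-g}$. We read $0^{-g}$ as $\infty$ for $g>0$ and as $1$ for $g=0$.

Put $\ell:=p/u'\ge1$. By (5),
$$s(y_n)\to s<1\quad\Longrightarrow\quad\ell(y_n)\to(1-s)^{-g}.\tag{6}$$
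If $g>0$ and $s(y_n)\to1$, then $\ell(y_n)\to\infty$. The Euler equation can be written as
$$\ell(y)=\varrho f'(\pi(y))\,\mathbb E\Big[\varepsilon\,\ell(S(y)\varepsilon)\,\frac{u'(S(y)\varepsilon)}{u'(y)}\Big].\tag{7}$$

**Proof of Proposition 3.2, Part 1.** Let $L$ be the infimum of $\liminf\ell(y_n)$ over all $g$-sequences. If $L=\infty$, then (6) forces $s(y_n)\to1$ along every $g$-sequence, and we are done.

Suppose $L<\infty$. A diagonal choice gives a $g$-sequence with $\ell(y_n)\to L$ and $s(y_n)\to s\in[0,1]$. Then $S(y_n)/y_n\to As$. For each $z>0$ we have
$$\liminf\ell(S(y_n)z)\ge L.$$
Indeed, if $s>0$ then $(S(y_n)z)$ is a $g$-sequence, while if $s=0$ then $L=1$ by (6). Fatou's lemma in (7) now yields
$$L\ge\varrho\,\mathbb E[R^{1-g}]\,s^{-g}L .$$

For $g=0$ this contradicts $\varrho A>1$. Hence $g>0$ and $s\ge s^*(g)$. Also $s<1$, because $L$ is finite, and so $L=(1-s)^{-g}$. By (6) and the minimality of $L$, no $g$-sequence has a limiting saving rate below $s$. ∎

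**Proof of Proposition 3.2, Part 2.** We first show that $\ell$ is bounded near zero. Take $\kappa$ as in (2). By the hypothesis, (2) and compactness of $I_u$, we can choose $\beta>\varrho A$, $\eta\in(0,1)$ and $0<\theta<(1-\eta)A$ such that
$$\beta\,\mathbb E[\varepsilon(\theta\varepsilon)^{-\gamma}]<1\quad\text{for all }\gamma\in I_u\cup\{1+\kappa\}.\tag{8}$$
Choose $b_0>0$ so that on $(0,b_0]$ we have $\varrho f'\le\beta$, $\gamma_u\le1+\kappa$ and $f((1-\eta)y)\ge\theta y$. Define
$$h(y):=u'(\min\{y,b_0\}),\qquad \mathcal Lv(y):=\beta\,\mathbb E[\varepsilon\,v(\theta y\varepsilon)].$$
The bound on $\gamma_u$ gives
$$h(\lambda y)\le\max\{1,\lambda^{-1-\kappa}\}\,h(y)\qquad(\lambda,y>0).\tag{9}$$

By (5), (9) and dominated convergence, $\mathcal Lh/h$ converges along any $\gamma$-sequence to the left side of (8). Every positive sequence tending to zero has a subsequence of this kind. Hence $\mathcal Lh\le h$ on some $(0,b_1]\subset(0,b_0]$. Choose $K\ge\eta^{-1-\kappa}$ so large that $Kh\ge q(b_1)$ everywhere.

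Let $y\le b_1$ and $z\ge y$. There are three cases.

- If $z\ge b_1$, then $p(z)\le q(b_1)\le Kh(y)$.
- If $z<b_1$ and $z-\pi(z)\ge\eta z$, then $p(z)\le u'(\eta y)\le Kh(y)$ by (9).
- Otherwise $S(z)\ge\theta y$, and (1) gives $p(z)\le\mathcal Lq(y)$.

Thus $q\le\max\{Kh,\mathcal Lq\}$ on $(0,b_1]$.

Put $D:=(q-Kh)^+$, which vanishes on $[b_1,\infty)$. On $(0,b_1]$ we have $\mathcal Lq\le Kh+\mathcal LD$, so $D\le\mathcal LD$ everywhere. The number $N:=\sup_yy^{1+\kappa}D(y)$ is finite by (2), and
$$N\le\beta\,\mathbb E[\varepsilon(\theta\varepsilon)^{-1-\kappa}]\,N .$$
By (8), $N=0$. Therefore $p\le Kh$ everywhere.

Now let $L'<\infty$ be the supremum of $\limsup\ell(y_n)$ over all $g$-sequences. Choose one with $\ell(y_n)\to L'$ and $s(y_n)\to s$. Then $s>0$ by Part 1, and $s<1$ because $L'$ is finite. For large $n$ the integrand in (7) is bounded by the integrable variable
$$K\varepsilon\max\{1,(As\varepsilon/2)^{-1-\kappa}\}.$$
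The reverse Fatou lemma gives $L'\le\varrho\,\mathbb E[R^{1-g}]s^{-g}L'$, so $s\le s^*(g)$. By (6) and the maximality of $L'$, no $g$-sequence has a limiting saving rate above $s$. Together with Part 1, this proves the claim. ∎

### 5.3 The three regimes

Call $S:(0,\infty)\to(0,\infty)$ *admissible* if it is nondecreasing and $S\le f$. Consider the chain $y_{t+1}=S(y_t)\varepsilon_t$, and write $PW(y):=\mathbb EW(S(y)\varepsilon)$.

Such a chain either is globally stable or converges to zero in probability from every initial condition. This is Proposition 4.1 of NRS. Their proof, based on Rudnicki (1995), uses no property of $S$ beyond admissibility.

**Lemma 5.1** *Let $S$ be admissible.*

1. *If $\mathbf P_y\{\sup_ty_t<\infty\}>0$ for some $y$, the chain is extinct. Otherwise $\limsup y_t=\infty$ almost surely from every initial condition.*
2. *Suppose $W\ge0$ is finite and measurable, $PW\le W-\eta$ on $(0,b]$ for some $b,\eta>0$, and $PW\le C$ on $(b,\infty)$. Then the chain is globally stable.*

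**Proof.** (Part 1) Whenever $y_t\ge\delta$, the conditional probability that $y_{t+1}>M$ is at least $\mathbf P\{S(\delta)\varepsilon>M\}>0$. By the conditional Borel–Cantelli lemma, $\limsup y_t\in\{0,\infty\}$ almost surely.

The function $h(y):=\mathbf P_y\{y_t\to0\}$ is nonincreasing and satisfies $h=Ph$. Suppose it is positive somewhere. Then it is positive everywhere, because $\varphi>0$. From $S(y)\le y/2+m$ we obtain $\limsup\mathbb E_yy_t\le2m$, so Markov's inequality gives
$$h(y)=\lim_t\mathbb E_yh(y_t)\ge h(4m)/2\qquad\text{for all }y.$$
By Lévy's zero–one law, $h(y_t)$ converges almost surely to the indicator of $\{y_t\to0\}$. Hence $h\equiv1$.

(Part 2) We have $PW\le W-\eta+(C+\eta)\mathbb 1_{(b,\infty)}$. Iteration gives
$$0\le W(y)-n\eta+(C+\eta)\sum_{t<n}\mathbf P_y\{y_t>b\}.$$
This rules out convergence to zero in probability. ∎

The first two parts of the next lemma are versions of Proposition 4.3 of NRS. The third treats the boundary case.

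**Lemma 5.2** *Let $S$ be admissible and put $d(y):=\ln(S(y)/y)+\mathbb E\ln\varepsilon$.*

1. *If $\liminf_{y\to0}d(y)>0$, the chain is globally stable.*
2. *If $\limsup_{y\to0}d(y)<0$, it is extinct.*
3. *If $d(y)=O(y^\delta)$ at zero for some $\delta>0$, it is intermittent.*

**Proof.** (Part 1) Take $W(y):=\ln^+(1/y)$. Then $PW$ is finite and nonincreasing. For $y\le1$,
$$PW(y)-W(y)=-d(y)+\mathbb E\ln^+(S(y)\varepsilon)\le-d(y)+S(y).$$
Since $S(0+)=0$, Lemma 5.1 applies.

(Part 2) On some $(0,b]$ we have $S(y)\le\theta y$, where $\mathbb E\ln(\theta\varepsilon)<0$. By the strong law of large numbers, $Z:=\sup_{t\ge0}\prod_{j<t}\theta\varepsilon_j$ is finite almost surely. On the event $\{yZ\le b\}$, the path from $y$ never exceeds $b$. This event has positive probability for small $y$, so Lemma 5.1 applies.

(Part 3) Put $\xi_t:=\ln\varepsilon_t-\mathbb E\ln\varepsilon$ and $\Psi(y):=\min\{y,1\}^\delta$. By Fatou's lemma and Jensen's inequality,
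$$\liminf_{y\to0}\frac{P\Psi(y)}{\Psi(y)}\ge\mathbb Ee^{\delta\xi}>1.$$
Hence there are $b<1$ and $C_0$ such that $|d|\le C_0(P\Psi-\Psi)$ on $(0,b]$. Let $\tau$ be the first time that $y_t>b$. Telescoping and using $0\le\Psi\le1$ gives
$$\mathbb E_y\sum_{t<\tau}|d(y_t)|\le C_0\qquad(y\le b).\tag{10}$$
We also have
$$\ln y_t=\ln y+\sum_{j<t}d(y_j)+\sum_{j<t}\xi_j .\tag{11}$$

A nondegenerate random walk with zero mean is almost surely unbounded above. So (10) and (11) imply that $\tau<\infty$ almost surely from every $y\le b$. By the Markov property, the chain is not extinct.

If $\mathbb E_y\tau<\infty$, then Wald's identity, (10) and (11) give $\ln b\le\ln y+C_0$. Therefore $\mathbb E_y\tau=\infty$ for $y<be^{-C_0}$. This interval is reached in one step with positive probability from every state. The mean return time to $(b,\infty)$ is thus infinite from every state. A stationary distribution would give $(b,\infty)$ positive mass, contradicting Kac's return time formula. So the chain is not globally stable, and it must be intermittent. ∎

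**Proof of Lemma 4.1.** The three cases arise by combining the NRS dichotomy with Part 1 of Lemma 5.1. Two optimal policies agree off a countable set. They therefore generate the same process from an initial density, and belong to the same case.

Optimal investment is nondecreasing in $\varrho$ (Lemma A.1). With common shocks and initial income, so is the entire path $(y_t)$. Thus extinction and convergence to zero in probability are both preserved when $\varrho$ is lowered. This gives the two thresholds. ∎

### 5.4 The thresholds

**Proof of Theorem 4.1.** (Part 1) Since $H(0+)=0<H(b)$, Proposition 3.1 gives $\mathbf P_y\{\sup_ty_t\le b\}>0$ for small $y$. By Lemma 5.1 the economy is extinct.

(Part 2) Put $W:=\ln(1+p)$. By Jensen's inequality,
$$\mathbb E\ln\varepsilon+PW(y)=\mathbb E\ln\big[\varepsilon\big(1+p(S(y)\varepsilon)\big)\big]\le\ln\big(1+\mathbb E[\varepsilon\,p(S(y)\varepsilon)]\big).$$
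By Lemma 3.1, $PW$ is bounded on $(b,\infty)$ for every $b>0$. Choose a finite $\beta<\varrho A$ with $\ln\beta+\mathbb E\ln\varepsilon>0$. For small $y$, equation (1) gives
$$PW(y)-W(y)\le\ln\frac{1+p(y)/\beta}{1+p(y)}-\mathbb E\ln\varepsilon .$$
As $y\to0$ we have $p(y)\to\infty$, so the right side tends to $-\ln\beta-\mathbb E\ln\varepsilon<0$. Lemma 5.1 gives global stability.

(Part 3) Since $S\le f$, we have $\limsup_{y\to0}d(y)\le\ln G<0$. Apply Lemma 5.2. ∎

**Proof of Corollary 4.1.** Only the case $G=1$ is not immediate from Theorem 4.1. In that case the admissible map $S=f$ has $d(y)=O(y^\alpha)$. By Lemma 5.2 its chain tends to zero in probability, and this chain dominates every feasible path. ∎

**Proof of Theorem 4.2, Part 1.** For an optimal policy, $d(y)=\ln(Gs(y))+o(1)$ as $y\to0$. The upper and lower limits of $s$ at zero are each attained along a $g$-sequence for some $g\in I_u$.

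Suppose $\varrho>\max_{I_u}\varrho^*$. Then $s^*(g)>1/G$ for every $g\in I_u$, and $\varrho A>1$ if $0\in I_u$. Part 1 of Proposition 3.2 gives $\liminf d>0$, and Lemma 5.2 gives global stability.

Suppose $\varrho<\min_{I_u}\varrho^*$. If $0\in I_u$, then $u\in\mathscr U$ and $\varrho A<1$, so Theorem 4.1 applies. Otherwise $\varrho\,\mathbb ER^{1-g}<G^{-g}<1$ for all $g\in I_u$. Part 2 of Proposition 3.2 then gives $\limsup d<0$, and Lemma 5.2 gives extinction. ∎

**Proof of Theorem 4.2, Part 2.** Now $\varrho\,\mathbb ER^{1-\gamma}=G^{-\gamma}<1$, so $s(y)\to s_0:=1/G$ by Proposition 3.2. We need a rate of convergence. Put $v(y):=y^\gamma p(y)/K$. Then
$$v(y)=(1-s(y))^{-\gamma}(1+O(y^\alpha))\to v_0:=(1-s_0)^{-\gamma}.\tag{12}$$

Let $\hat{\mathbb E}X:=\mathbb E[\varepsilon^{1-\gamma}X]/\mathbb E\varepsilon^{1-\gamma}$. Equation (1) becomes
$$v(y)s(y)^\gamma=s_0^\gamma\,(1+O(y^\alpha))\,\hat{\mathbb E}\,v(S(y)\varepsilon).$$
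Eliminating $s(y)$ by (12), we find
$$\Phi(v(y))=s_0^\gamma\,\hat{\mathbb E}\,v(S(y)\varepsilon)+O(y^\alpha),\qquad\text{where }\Phi(v):=(v^{1/\gamma}-1)^\gamma .$$
Here $\Phi(v_0)=s_0^\gamma v_0$ and $\Phi'(v_0)=s_0^{\gamma-1}$. Fix $r\in(s_0,1)$ and put $e:=|v-v_0|$. The mean value theorem gives, for small $y$,
$$e(y)\le r\,\hat{\mathbb E}\,e(S(y)\varepsilon)+Cy^\alpha .$$

The function $e$ is bounded on $(0,1]$, and $e(z)\le Cz^\gamma$ for $z>1$. Also $S(y)\le By$, where $B:=\sup f'$. The event $\{S(y)\varepsilon>1\}$ therefore contributes at most $Cy^\gamma$ to the expectation.

Choose $0<\delta\le\min\{\alpha,\gamma\}$ so small that $rB^\delta\hat{\mathbb E}\varepsilon^\delta<1$, and put $e_1:=e\mathbb 1_{(0,1]}$. After enlarging $C$,
$$e_1(y)\le r\,\hat{\mathbb E}\,e_1(S(y)\varepsilon)+Cy^\delta\qquad\text{for all }y>0 .$$
Since $e_1$ is bounded and $r<1$, iteration gives
$$e_1(y)\le Cy^\delta\sum_{n\ge0}(rB^\delta\hat{\mathbb E}\varepsilon^\delta)^n.$$
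By (12), $s(y)=s_0+O(y^\delta)$. Hence $d(y)=O(y^\delta)$, and Lemma 5.2 applies. ∎

### 5.5 The range of the thresholds

**Lemma 5.3** *Fix $f$, $\varphi$ and $\varrho$. The set $N_\varrho$ of utilities for which the economy is not extinct is a $G_\delta$ in $\mathscr U$. So is the set $C_\varrho$ for which it is not globally stable.*

**Proof.** Let $y_0$ have density $\varphi$, and let $u_n\to u$ in $\mathscr U$. The value functions satisfy $\|V_n-V\|\le\|u_n-u\|/(1-\varrho)$. Hence $\pi_n(y)\to\pi(y)$ wherever the limiting maximizer is unique, which is almost everywhere. The joint density of $(y_0,\dots,y_T)$ under $u_n$ is
$$\varphi(y_0)\prod_{t<T}\frac{1}{S_n(y_t)}\,\varphi\Big(\frac{y_{t+1}}{S_n(y_t)}\Big),$$
and it converges almost everywhere to the corresponding density under $u$. By Scheffé's lemma, the probability of any event determined by finitely many dates is continuous in $u$.

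We claim that $u\in N_\varrho$ if and only if $\mathbf P\{y_t>1\text{ for some }t\}=1$. Necessity follows from Lemma 5.1. Conversely, since $\varphi>0$, this equality implies the same equality from almost every initial income. Each $y_n$ has a density, so the Markov property gives $y_t>1$ infinitely often.

Next, $u\in C_\varrho$ if and only if $\inf_t\mathbf P\{y_t>1\}=0$. Indeed, under global stability these probabilities are positive and have a positive limit. Therefore
$$N_\varrho=\bigcap_j\bigcup_T\Big\{u:\mathbf P\{\max_{t\le T}y_t>1\}>1-\tfrac1j\Big\},\qquad C_\varrho=\bigcap_j\bigcup_t\Big\{u:\mathbf P\{y_t>1\}<\tfrac1j\Big\},$$
and the sets being united are open. ∎

**Proof of Theorem 4.3, Part 1.** Corollary 4.1 excludes all other pairs. Given $(\varrho_0,\varrho_1)$, choose $0\le g_0\le g_1\le1$ with $\varrho^*(g_i)=\varrho_i$. Let $X$ be the set of functions $v:\mathbb R_+\to[g_0,g_1]$ satisfying
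$$|v(x)-v(x')|\le|\ln(1+x)-\ln(1+x')|.$$
Under locally uniform convergence, $X$ is a compact metric space.

Put $\omega(x):=2/(x+4)$, and let $\tilde v(x)$ be the point of $[\omega(x),1-\omega(x)]$ nearest to $v(x)$. Define $u_v$ by $u_v(0)=0$ and
$$u_v'(e^{-x})=\exp\int_0^x\tilde v\quad(x\ge0),\qquad u_v'(c)=c^{-2}\quad(c\ge1).$$
The derivative $u_v'$ is continuous and strictly decreasing. Moreover,
$$u_v'(e^{-x})\ge\frac{(x+4)^2}{16}\qquad\text{and}\qquad e^{-x}u_v'(e^{-x})\le\frac{16}{(x+4)^2}.$$
Hence $u_v\in\mathscr U$, and $v\mapsto u_v$ is continuous by dominated convergence.

Risk aversion at $e^{-x}$ is $\tilde v(x)$, and $\tilde v-v\to0$ at infinity. So $u_v$ is regular, with $I_{u_v}\subset[g_0,g_1]$. Theorem 4.2 gives
$$\varrho_0\le\check\varrho\le\hat\varrho\le\varrho_1\qquad\text{for every }v\in X.\tag{13}$$
This completes the proof if $\varrho_0=\varrho_1$.

Suppose $\varrho_0<\varrho_1$. For each $i$, the functions eventually equal to $g_i$ are dense in $X$. To see this, follow a given $v$ on $[0,n]$ and then move toward $g_i$ at speed $1/(1+x)$, which reaches $g_i$ in finite time.

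Let $\varrho\in(\varrho_0,\varrho_1)$. By Theorem 4.2, functions eventually equal to $g_0$ give global stability, and those eventually equal to $g_1$ give extinction. The preimages of $N_\varrho$ and $C_\varrho$ are therefore dense $G_\delta$ subsets of $X$. By Baire's theorem, some $v$ lies in all these preimages as $\varrho$ ranges over the rationals in $(\varrho_0,\varrho_1)$. For this $v$ we have $\check\varrho\le\varrho_0$ and $\hat\varrho\ge\varrho_1$. Equality follows from (13). ∎

**Proof of Theorem 4.3, Part 2.** The bounded, continuous, nondecreasing, concave functions on $\mathbb R_+$ that vanish at zero form a complete metric space. Within it, $\mathscr U$ is defined by countably many open conditions:

- strict midpoint concavity at each pair of distinct nonnegative rationals;
- for each $n$, the existence of $c$ with $u(c)>nc$;
- for each $n$, the existence of $h\in(0,1/n)$ such that $2u(c)-u(c+h)-u(c-h)<h/n$ for all $c\in[1/n,n]$.

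For a concave function, the last family of conditions is equivalent to continuous differentiability on $(0,\infty)$. Thus $\mathscr U$ is a $G_\delta$ in a complete metric space, and hence a Baire space.

Given $u\in\mathscr U$ and $g\in(0,1)$, define $u_n\in\mathscr U$ by
$$u_n'(c)=u'(1/n)(nc)^{-g}\quad(c<1/n),\qquad u_n'(c)=u'(c)\quad(c\ge1/n).$$
Since $u'(1/n)/n\le u(1/n)$,
$$\|u_n-u\|\le u(1/n)\Big(1+\frac1{1-g}\Big)\to0.$$
By Theorem 4.2, both thresholds of $u_n$ equal $\varrho^*(g)$. Taking $g$ near $0$ and near $1$ shows that $N_\varrho$ and $C_\varrho$ are dense for every $\varrho\in(1/A,1/G)$. Their intersection over rational $\varrho$ in this interval is a dense $G_\delta$. By Lemma 4.1 and Corollary 4.1, it is exactly the set on which $(\check\varrho,\hat\varrho)=(1/A,1/G)$. ∎

### 5.6 Concave technologies

**Proof of Theorem 4.4.** Fix $y_0>0$. Concavity and the growth hypothesis give $\bar F(k)\le\alpha k+m$ for some $\alpha<1$ and $m<\infty$. Hence $\sup_t\mathbb Ey_t<\infty$ on every feasible path.

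The value function is finite, concave and strictly increasing, and $V\ge u$. Dominated convergence along the path of zero consumption, whose income bounds every feasible consumption, shows that $V(0+)=0$. Let $p>0$ be the left derivative of $V$, and put $H(y):=V(y)-yp(y)$, reading $yp(y)$ as zero at $y=0$. Then $H$ is nondecreasing. It is positive on $(0,\infty)$, because $V\ge u$ prevents $V$ from being linear near zero.

Let $y>0$, $k:=\pi(y)$ and $y':=F(k,r)$, and take $\lambda\in(0,1)$. An agent with income $y-(1-\lambda)k$ can consume $y-k$ and invest $\lambda k$, obtaining at least $\lambda y'$. Hence
$$V(y)-V(y-(1-\lambda)k)\le\varrho\,\mathbb E[V(y')-V(\lambda y')].$$
Divide by $1-\lambda$ and let $\lambda\uparrow1$. By concavity the quotient inside the expectation is dominated by $V(y')$, so
$$kp(y)\le\varrho\,\mathbb E[y'p(y')].$$
Concavity also gives $\mathbb EV(y')\le V(y)+p(y)(\bar F(k)-y)$. Therefore
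$$\mathbb EH(y')\le H(y)-p(y)\Delta(k),\qquad\text{where }\Delta(k):=k/\varrho-\bar F(k).$$
The function $\Delta$ is convex, vanishes at zero and is positive elsewhere, so it is increasing.

It follows that $H(y_t)$ is a nonnegative supermartingale, with an integrable limit $H_\infty$. It also follows that $\sum_tp(y_t)\Delta(k_t)<\infty$ almost surely, where terms with $y_t=0$ are omitted.

By Fatou's lemma, almost every path has a bounded subsequence. Along it $p(y_t)$ is bounded away from zero, so $k_t\to0$. Writing $\mathscr F_t$ for the history up to date $t$, we have along this subsequence
$$\mathbb E[H_\infty\mid\mathscr F_t]\le\mathbb E[H(y_{t+1})\mid\mathscr F_t]\le V(\bar F(k_t))\to0 .$$
The left side converges almost surely to $H_\infty$. Hence $H_\infty=0$. Since $H$ is positive and nondecreasing on $(0,\infty)$, this gives $y_t\to0$. ∎

## A Appendix

The next result is Lemma 3.3 of NRS. We include a proof that accounts for the dependence of the value function on $\varrho$, using the lattice method of Amir, Mirman and Perkins (1991).

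**Lemma A.1** *Under Assumptions 2.1–2.3, if $\varrho_0<\varrho_1$ and $\pi_i$ is optimal for $\varrho_i$, then $\pi_0\le\pi_1$.*

**Proof.** Let $T_i$ be the Bellman operator for $\varrho_i$. Suppose that $v_0$ and $v_1$ are bounded and continuous, and that $v_0$ and $v_1-v_0$ are nondecreasing. Put $W_i(k):=\varrho_i\mathbb Ev_i(f(k)\varepsilon)$. Then $W_1-W_0$ is nondecreasing.

Take $y<y'$. Let $k_1$ attain $T_1v_1(y)$ and let $k_0$ attain $T_0v_0(y')$. Using $\max\{k_0,k_1\}$ in the problem for $T_1v_1(y')$, and $\min\{k_0,k_1\}$ in that for $T_0v_0(y)$, gives
$$T_1v_1(y')+T_0v_0(y)\ge T_1v_1(y)+T_0v_0(y').$$
When $k_0\ge k_1$ this follows from the monotonicity of $W_1-W_0$. When $k_0<k_1$ it follows from the concavity of $u$. So $T_1v_1-T_0v_0$ is nondecreasing, as is $T_0v_0$.

Iterating from zero shows that $V_1-V_0$ is nondecreasing. With $v_i=V_i$, the difference $W_1-W_0$ is strictly increasing, because $V_0$ is. Adding the two optimality inequalities at $y$ gives
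$$(W_1-W_0)(\pi_1(y))\ge(W_1-W_0)(\pi_0(y)),$$
and the claim follows. ∎

**Proof of Lemma 3.2.** If $\gamma>1$, put $\kappa:=\gamma-1$. Otherwise choose $\kappa>0$ so small that $\varrho\,\mathbb ER^{-\kappa}<1$. In all cases,
$$-Cc^{-\kappa}\le u(c)\le C(1+c).$$

*Existence.* We use the standard argument for upper semicontinuous rewards (Schäl, 1975). Let $T$ be the Bellman operator. Since $f(k)\le k/2+m$, there is an affine $v_0\ge0$ with $Tv_0\le v_0$. The iterates $T^nv_0$ are upper semicontinuous and decrease to a limit $v$, which bounds the value of every plan.

Maxima over compact sets commute with decreasing limits of upper semicontinuous functions. Hence $Tv=v$, and a measurable maximizer exists. Along its path, $\varrho^n\mathbb Ev(y_n)\le\varrho^n\mathbb Ev_0(y_n)\to0$, so its value is at least $v$. Thus $v=V$ and an optimal policy exists. Every optimal policy attains the maximum in the Bellman equation.

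*Bounds on $V$.* Choose $\bar s<1$ and $0<\theta<\bar sA$ with $\varrho\,\mathbb E(\theta\varepsilon)^{-\kappa}<1$. Then $f(\bar sy)^{-\kappa}\le(\theta y)^{-\kappa}+C$ for all $y>0$. The constant saving rate $\bar s$ therefore gives
$$\sum_t\varrho^t\,\mathbb E_yy_t^{-\kappa}\le C(1+y^{-\kappa}).$$
Consequently $|V(y)|\le C(y^{-\kappa}+y)$.

Write $\varepsilon=\exp(\sigma\zeta-\sigma^2/2)$ with $\zeta$ standard normal, and put $w(x):=\mathbb EV(x\varepsilon)$. Differentiating the Gaussian kernel shows that $w$ is $C^1$ on $(0,\infty)$, with $xw'(x)=\mathbb E[\zeta V(x\varepsilon)]/\sigma$. Hence
$$0\le w'(x)\le C(1+x^{-1-\kappa}).\tag{14}$$

*Interiority and monotonicity.* If $\gamma\ge1$, either corner gives value $-\infty$. If $\gamma<1$, zero consumption is excluded because $u'(0+)=\infty$ while $w\circ f$ is differentiable at $y$. Zero investment is excluded because $w(0)=0$ while $w(f(k))\ge\mathbb Eu(f(k)\varepsilon)$ has infinite slope at zero. Monotonicity follows from the exchange argument of NRS (Lemma 3.2), which uses only the Bellman equation and strict concavity of $u$.

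*The Euler equation.* The first-order condition is
$$p(y)=\varrho f'(\pi(y))\,w'(S(y)).\tag{15}$$
Considering the cases $\pi(z)\le z/2$ and $\pi(z)>z/2$, as in Lemma 3.1, we deduce from (14) and (15) that $q(y)\le C(1+y^{-1-\kappa})$. This proves (2). It also shows that consumption is locally bounded away from zero.

For nearby $y<y'$, the investment $\pi(y')$ is then feasible at $y$, so
$$0\le V(y')-V(y)\le u(y'-\pi(y'))-u(y-\pi(y')).$$
Thus $V$ is locally Lipschitz. The function $z\mapsto u(z-\pi(y))+\varrho w(S(y))$ touches $V$ from below at $y$, so $V'=p$ almost everywhere. Dominated convergence, using (2), now gives $w'(x)=\mathbb E[\varepsilon\,p(x\varepsilon)]$. Substituting this in (15) yields (1). ∎
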